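# Phase Transitions of Every Order above Two in the XX0 Spin Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the imaginary-time amplitude between two spin configurations of the periodic XX0 chain, with time proportional to the length of the chain. Saeedian and Zahabi proposed a phase diagram for a block of magnons that returns to itself, and suggested that it does not depend on the final state. We show how far this diagram can change. First, for arbitrary initial and final configurations, every subsequential limit of the free energy has a locally Lipschitz derivative at positive rescaled times. Hence no transition has order below two. Second, the exponent two cannot be raised. We keep the initial block and move an arbitrarily small fraction of its magnons in the final state. This produces a transition of any prescribed real order $p>2$, at any prescribed point of the short-time phase. Another final state makes the free energy nonanalytic on a Cantor set of positive measure. Whether order exactly two can occur is left open.

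## 1. Introduction

The XX0 model is the Heisenberg chain with equal couplings in the $xy$ plane, no $zz$ coupling and no field. In imaginary time its flipped spins, or magnons, move as nonintersecting random walkers [1]. On the infinite chain, the return amplitude of a block of magnons is the Gross–Witten–Wadia integral, which has a third-order phase transition [2, 3, 4].

Saeedian and Zahabi [5] studied this amplitude on a ring. From the Tracy–Widom limit theorem of Baik and Liu [6] they derived a diagram with four regions, separated by three third-order walls and one second-order wall. At the end of their Section 4 they suggest that an arbitrary final state would give the same phase structure.

Third order is the usual outcome in related models. Pallister, Gangardt and Abanov [7] argue that it is universal for merging arctic curves when parity and time reversal are preserved. For Brownian walkers on a circle one meets the third-order Douglas–Kazakov transition [8], which Gross and Matytsin studied for general boundary densities [9].

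Lower orders have been found by changing the dynamics. A tuned next-nearest-neighbour hopping gives the multicritical order $5/2$ [10, 11]. In real time, Bezzaz et al. [12] find a quadratic singularity divided by a logarithm. In both cases the paths no longer have positive weights. The mechanism closest to ours is that of Buckingham and Liechty [13]. They located the drift at which Brownian bridges on a circle begin to wind, and analysed the window in which the winding stays finite.

In this paper the Hamiltonian is fixed and only the boundary states vary. We prove that every transition has order at least two, for all initial and final configurations (Theorem 1). With the initial state of [5], we then realize every real order above two, as well as infinite order and singularities within a logarithmic factor of second order (Theorem 2). We also construct a final state with uncountably many transitions (Theorem 3). All these transitions lie inside region II of [5], where the return amplitude has none. To our knowledge, neither the general bound nor this range of orders was known.

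Section 2 defines the model and states three lemmas. Section 3 states and proves the results, Section 4 interprets them, and Section 5 lists open problems. The three lemmas are proved in the appendices.

## 2. XX0 spin chain and nonintersecting walks

We first split the amplitude according to winding. For a block of magnons, we then compare the resulting terms with products of hook formulas.

### 2.1. Correlation functions and winding sectors

Let $N\ge3$ and $1\le n\le N-1$. A configuration is the set $x\subset\{1,\dots,N\}$ of positions of $n$ magnons on the ring. Let $R$ be the sum of the operators that move one magnon to a vacant right neighbour, and let $L=R^{\mathsf T}$. The Hamiltonian of [5], with unit coupling, is $H=-(R+L)/2$. We write $\theta=t/2$ and define
$$
Z(x,y;t)=\langle y|e^{-tH}|x\rangle,\qquad F_N(\tau)=N^{-2}\log Z(x_N,y_N;\tau N).
$$

We scale by $N$, whereas [5] scales by $n$. If $n/N\to\nu$, region II of [5] is $\tau<\min(\nu,1-\nu)$. There the return amplitude of a block has free energy $\tau^2/4$.

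A *limiting free energy* $F$ is a locally uniform limit on $(0,\infty)$ of a subsequence of $(F_N)$. We say that $F$ has a *transition of order $p>0$* at $\tau_c$ if it equals an analytic function $F_0$ on one side of $\tau_c$, while $|F-F_0|\sim C|\tau-\tau_c|^p$ on the other side, with $C>0$.

The amplitude $Z$ is the total weight of the trajectories from $x$ to $y$. A trajectory with jumps at times $s_1<\dots<s_m$ has weight $2^{-m}ds_1\cdots ds_m$. Let $w$ be its net number of rightward crossings of the bond $(N,1)$. After lifting to $\mathbb Z$, the sector $w$ determines the displacement of every magnon. The total displacement is
$$
\Delta_w=\sum_{j\in y}j-\sum_{j\in x}j+Nw .
$$
Write $Z=\sum_w Z_w$ for the decomposition into sectors.

**Lemma 1.** For all $x,y$ and $t=\tau N>0$:

(a) $Z_w>0$ and $Z_w^2\ge Z_{w-1}Z_{w+1}$.

(b) If no magnon has positive displacement in the sector $w_0$, then $Z_w\le Z_{w_0}$ for all $w<w_0$.

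(c) $-\frac14\log^+(2/\tau)\le F_N(\tau)\le\tau$. For fixed $\tau$, we have $\log Z=\log\max_wZ_w+O(\log N)$.

### 2.2. Young diagrams for a block of magnons

Consider a single domain wall on $\mathbb Z$, with magnons initially at all sites $j\le0$. Its states are partitions $\lambda$, where $\lambda_i$ is the displacement of the $i$-th magnon from the right. The operators $R$ and $L$ become the operators $U$ and $D$ that add and remove a box.

The relation $DU-UD=1$ gives the well-known amplitude [14, 15]
$$
W_t(\lambda)=\langle\lambda|e^{\theta(U+D)}|\varnothing\rangle=\frac{e^{t^2/8}\,\theta^{|\lambda|}}{\mathcal H(\lambda)},\tag{1}
$$
where $\mathcal H$ is the product of hook lengths. In Frobenius coordinates $\lambda=(a_1>\dots>a_m\,|\,b_1>\dots>b_m)$, the Giambelli and Cauchy determinants [16] give
$$
\frac1{\mathcal H(\lambda)}=\frac{\prod_{i<j}(a_i-a_j)(b_i-b_j)}{\prod_{i,j}(a_i+b_j+1)\,\prod_i a_i!\,b_i!}.\tag{2}
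$$
Let $W_t^\square(\lambda)$ be the weight of those trajectories from $\varnothing$ to $\lambda$ that never leave the smallest rectangle containing $\lambda$.

Now let $x=\{1,\dots,n\}$ on the ring. In a given sector the displacements, listed from right to left, satisfy $\delta_1\ge\dots\ge\delta_n$ and $\delta_1-\delta_n\le N-n$. The positive displacements form a partition $\lambda$. The absolute values of the negative ones form a partition $\mu$.

**Lemma 2.** If $\delta_1\ge0\ge\delta_n$, then
$$
W_t^\square(\lambda)\,W_t^\square(\mu)\le Z_w\le W_t(\lambda)\,W_t(\mu).
$$

These bounds nearly agree when the Frobenius coordinates are large and sparse.

**Lemma 3.** Fix $0<\tau\le1$ and $0<\eta<\tau/2$, and put $t=\tau N$ and $d=\lfloor\eta N\rfloor$. Let $\lambda=(a|b)$ have Frobenius rank $m\ge1$ and at most $N$ rows and $N$ columns. Suppose that
$$
(a_m-3d)\exp\Big(-\sum_{i=2}^m\frac1{a_1-a_i+d-1}\Big)\ge\frac t2,\tag{3}
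$$
and that the same holds with $b$ in place of $a$. Then, uniformly in such $\lambda$ as $N\to\infty$,
$$
N^{-2}\log\frac{W_t^\square(\lambda)}{W_t(\lambda)}\ge-C\eta\log\frac1\eta-o(1).
$$
The constant $C$ depends only on a positive lower bound for $\tau$.

## 3. New results for the free energy and the order of transitions

We state the three results together and prove them in turn.

**Theorem 1.** For all configurations $x,y$ with the same number of magnons, and all $t>0$,
$$
t^2\,\big|\partial_t^2\log Z\big|\le2N^2+3t\,\partial_t\log Z.\tag{4}
$$
For any sequence of such pairs, limiting free energies exist, and each has a locally Lipschitz derivative on $(0,\infty)$. In particular, no transition has order $p<2$.

For the next two theorems fix $0<\nu<1$, $0<\tau_c<\min(\nu,1-\nu)$ and $\varepsilon>0$. Let $x_N=\{1,\dots,\lfloor\nu N\rfloor\}$.

**Theorem 2.** Let $g:[0,1]\to[0,1]$ be continuous, nondecreasing and positive on $(0,1]$, with
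$$
\int_0^1\frac{g(u)}u\,du<\infty,\qquad\lim_{u\downarrow0}g(4u)\log g(u)=0.\tag{5}
$$
Put $G(c)=\int_0^c(c-u)g(u)\,du$. There are configurations $y_N$, obtained from $x_N$ by moving at most $\varepsilon N$ magnons, and constants $\alpha,\alpha'\in\mathbb R$ and $\kappa,\gamma>0$, such that every limiting free energy satisfies
$$
F(\tau)=\frac{\tau^2}4+\alpha\log\tau+\alpha'+
\begin{cases}0,&0<\tau\le\tau_c,\\[2pt]
\kappa\,G\big((\gamma+o(1))(\tau-\tau_c)\big),&\tau\downarrow\tau_c.\end{cases}
$$

The following choices satisfy (5).

- For $p>2$, the choice $g(u)=u^{p-2}$ gives a transition of order exactly $p$.
- For $r>1$, the choice $g(u)=(\log(e/u))^{-r}$ gives a singular part asymptotic to a positive multiple of $(\tau-\tau_c)^2/|\log(\tau-\tau_c)|^r$. Thus $F$ need not have a Hölder continuous second derivative.
- The choice $g(u)=e^{-1/u}$ gives a singular part that is positive and smaller than every power.

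**Theorem 3.** There are configurations $y_N$, obtained from $x_N$ by moving at most $\varepsilon N$ magnons, and a Cantor set of positive Lebesgue measure containing $\tau_c$, such that every limiting free energy is nonanalytic at every point of that set.

### 3.1. Lower bound on the order; arbitrary states

To prove Theorem 1, we compare the periodic chain with the antiperiodic one.

For $q=\pm1$, let $R_q,L_q$ be $R,L$ with an extra factor $q$ for jumps across the bond $(N,1)$. The corresponding amplitude is $Z^q=\sum_wq^wZ_w$, so $|Z^q|\le Z$.

Identify $|x\rangle$ with the ordered wedge product of the vectors $e_j$, $j\in x$. Then $R_q$ and $L_q$ are the second quantizations of $S$ and $S^{-1}$, where $Se_j=e_{j+1}$ for $j<N$ and $Se_N=(-1)^{n-1}q\,e_1$. In particular they commute. The minors of $e^{\theta(S+S^{-1})}$ of size $n$ are the amplitudes $Z^q$. Its minors of size $n\pm1$ are the amplitudes $Z^{-q}$, with value $1$ for the empty and the full chain.

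If $x'$ arises from $x$ by one jump $i\to j$, put $s(x,x')=\operatorname{sgn}(j-i)$. For such neighbours $x'$ of $x$ and $y'$ of $y$, the Desnanot–Jacobi identity reads
$$
\begin{aligned}
&Z^q(x,y)Z^q(x',y')-Z^q(x',y)Z^q(x,y')\\
&\qquad=s(x,x')\,s(y,y')\,Z^{-q}(x\cup x',y\cup y')\,Z^{-q}(x\cap x',y\cap y').
\end{aligned}\tag{6}
$$
Summing over all neighbours, define
$$
T=\frac{\theta^2}{Z^2}\sum_{x',y'}Z(x\cup x',y\cup y')\,Z(x\cap x',y\cap y'),\qquad J=t\,\partial_t\log Z .
$$

Let $X_\pm=R_q\pm L_q$, and write
$$
[X]_q=\langle y|Xe^{\theta(R_q+L_q)}|x\rangle,\qquad
\mathcal Q_q(X)=\frac{\theta^2}{Z^2}\big([1]_q[X^2]_q-[X]_q^2\big).
$$
Since $X_\pm$ commutes with the exponential, we may let one factor act on $\langle y|$ and the other on $|x\rangle$. Hence $\mathcal Q_q(X_\pm)$ is the sum of the left sides of (6), with coefficients $\theta^2Z^{-2}\langle y|X_\pm|y'\rangle\langle x'|X_\pm|x\rangle$.

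All these matrix elements are $\pm1$. When $q=-1$, we have $\langle x'|X_-|x\rangle=s(x,x')$ and $\langle y|X_-|y'\rangle=-s(y,y')$, including for jumps across $(N,1)$. Therefore
$$
|\mathcal Q_1(X_\pm)|\le T,\qquad \mathcal Q_{-1}(X_-)=-T.\tag{7}
$$
Since $\mathcal Q_1(X_+)=t^2\partial_t^2\log Z$, it remains to bound $T$.

Differentiate the identity
$$
\langle y|\exp(\theta e^\varphi R_q+\theta e^{-\varphi}L_q)|x\rangle=\sum_wq^wZ_we^{\varphi\Delta_w}\tag{8}
$$
once and twice at $\varphi=0$. With $r_k=Z^{-2}\sum_wZ_wZ_{w+k}$, this gives
$$
\mathcal Q_q(X_-)=N^2\sum_{k\ge1}q^kk^2r_k-\frac{\theta\,[1]_q[X_+]_q}{Z^2}.
$$
The last term has absolute value at most $J$. Put $\sigma^2=\sum_{k\ge1}k^2r_k$, which is the variance of the winding. Then (7) yields
$$
N^2\sigma^2\le T+J,\qquad T\le N^2\Big|\sum_{k\ge1}(-1)^kk^2r_k\Big|+J.\tag{9}
$$

A convolution of log-concave distributions on $\mathbb Z$ is log-concave [17]. By Lemma 1(a), $(r_k)_{k\in\mathbb Z}$ is therefore an even log-concave probability distribution. Thus $r_k$ is nonincreasing for $k\ge0$. The sequence $(k^2r_k)_{k\ge0}$ is unimodal, starts at $0$ and tends to $0$. Its alternating sum is bounded in absolute value by half its total variation, that is, by its maximum. Moreover,
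$$
k^2r_k\le2\sum_{j=1}^kjr_j\le\sum_{j\in\mathbb Z}|j|r_j\le\sqrt{2\sigma^2}\le1+\frac{\sigma^2}2 .
$$
Substituting in (9) gives $T\le N^2+\frac12(T+J)+J$. Hence $T\le2N^2+3J$, which proves (4).

The Taylor coefficients of $Z$ in $t$ are nonnegative, so $F_N$ is nondecreasing and convex in $\log\tau$. By Lemma 1(c),
$$
0\le\tau F_N'(\tau)\le F_N(e\tau)-F_N(\tau)\le e\tau+\tfrac14\log^+(2/\tau).
$$
Together with (4), this bounds $F_N$, $F_N'$ and $F_N''$ on compact subsets of $(0,\infty)$, uniformly in $N$. The Arzelà–Ascoli theorem gives limit points, each with a locally Lipschitz derivative. If such an $F$ equals an analytic $F_0$ on one side of $\tau_c$, then $F-F_0=O(|\tau-\tau_c|^2)$. ∎

### 3.2. Free energy; dilute final states

Theorems 2 and 3 use the same construction. Here $g:[0,1]\to[0,1]$ is continuous and positive on a dense set, and satisfies
$$
\int_0^1\frac{g(u)}u\,du<\infty,\qquad\lim_{c\downarrow0}\ \log(1/c)\max_{[0,2c]}g=0.\tag{10}
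$$

Put $A=\nu/2$ and $B=(1-\nu)/2$, so that $A+B=\frac12$. Choose $\tau_1\in(\tau_c,\min(\nu,1-\nu))$. Decrease $\varepsilon$ until $\varepsilon<\frac18$ and
$$
(\min(A,B)-3\varepsilon)\,e^{-3\varepsilon}>\tau_1/2.\tag{11}
$$
Two further parameters $\ell,\beta\in(0,\varepsilon)$ will be fixed below.

**The final state.** Let $\omega(c)=\int_0^cg$. Let $u_1<\dots<u_m$ be the integers $u\in[1,\ell N]$ at which $\lfloor N\omega(u/N)\rfloor$ increases. Put $P=\lfloor AN\rfloor$ and $Q=\lfloor(B-\beta)N\rfloor$. We obtain $y_N$ from the block by vacating the sites $P-u_i$ and occupying the sites $-Q+u_i$ modulo $N$.

Shift the labels of the sectors so that, in sector $0$, the lifts of these new positions are the integers $-Q+u_i$. No displacement is then positive, so Lemma 1(b) applies with $w_0=0$.

In the sector $w\in[0,m]$, the first $w$ of these positions are increased by $N$. Lemma 2 applies, and the Frobenius coordinates are
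$$
\begin{aligned}
\lambda:&\quad(N-n-Q+u_i-1\mid n-P+u_i),&&i\le w,\\
\mu:&\quad(Q-u_i\mid P-u_i-1),&&i>w.
\end{aligned}\tag{12}
$$

Define
$$
\Lambda(r)=r+r\log\frac\tau{2r},\qquad V_\pm(u)=\Lambda(A\pm u)+\Lambda\big(B\pm(\beta+u)\big),
$$
$$
k_\pm(u,v)=\log\frac{|u-v|}{\frac12\pm(\beta+u+v)}.
$$
Suppose $w/N\to\omega(c)$ with $0\le c\le\ell$. By (1), (2) and Stirling's formula, $N^{-2}\log\big(W_t(\lambda)W_t(\mu)\big)$ tends to
$$
\begin{aligned}
\Phi(c,\tau)={}&\frac{\tau^2}4+\int_0^cV_+\,d\omega+\int_c^\ell V_-\,d\omega\\
&+\iint_{[0,c]^2}k_+\,d\omega\,d\omega+\iint_{[c,\ell]^2}k_-\,d\omega\,d\omega .
\end{aligned}\tag{13}
$$
The logarithmic singularity is harmless. Since the $u_i$ are distinct integers, pairs at distance at most $\xi N$ contribute $O(\xi\log(1/\xi))$.

For fixed $c$, the function $\Phi-\tau^2/4$ is affine in $\log\tau$. By Fubini's theorem,
$$
\Phi(c,\tau)-\Phi(0,\tau)=\int_0^c\Psi(u,\tau)g(u)\,du,\tag{14}
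$$
where
$$
\Psi(c,\tau)=V_+(c)-V_-(c)+2\int_0^ck_+(c,v)g(v)\,dv-2\int_c^\ell k_-(c,v)g(v)\,dv .
$$
The function $\Psi$ is continuous, and its dependence on time is
$$
\Psi(c,\tau)=\Psi(c,\tau_c)+(2\beta+4c)\log(\tau/\tau_c).\tag{15}
$$

**Choice of $\ell$ and $\beta$.** Evaluate $\Lambda$ at $\tau=\tau_c$. By (11), $\Lambda'(r)=\log(\tau_c/2r)$ is negative on $[B-\varepsilon,B+\varepsilon]$. We can therefore choose $\ell<\varepsilon$ with
$$
\int_0^\ell\frac{g(v)}v\,dv<\varepsilon,\qquad2\int_0^\ell\log\frac1v\,dv<\Lambda(B-\varepsilon)-\Lambda(B+\varepsilon).\tag{16}
$$
The quantity
$$
\Psi(0,\tau_c)=\Lambda(B+\beta)-\Lambda(B-\beta)+2\int_0^\ell g(v)\log\frac{\frac12-\beta-v}v\,dv
$$
is positive at $\beta=0$ and negative at $\beta=\varepsilon$. Fix $\beta\in(0,\varepsilon)$ at which it vanishes.

We claim that, as $c\downarrow0$,
$$
\Psi(c,\tau_c)=-(\kappa+o(1))\,c,\tag{17}
$$
where
$$
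\kappa=\log\frac{16A^2(B^2-\beta^2)}{\tau_c^4}-2\int_0^\ell\frac{g(v)}v\,dv+2\int_0^\ell\frac{g(v)}{\frac12-\beta-v}\,dv .
$$
Indeed, by (10), the range $v\le2c$ contributes $o(c)$ to the integrals in both $\Psi(c,\tau_c)$ and $\Psi(0,\tau_c)$. On $v>2c$ we have $|\log(1-c/v)|\le2c/v$, so dominated convergence applies to the difference quotient. The logarithm in $\kappa$ comes from differentiating $V_+-V_-$. It exceeds $12\varepsilon$ by (11), so $\kappa>0$ by (16).

**From $\Phi$ to the free energy.** Call $(c,\eta)$ *admissible* at $\tau$ if $0<c<\ell$, $0<\eta<\min(\varepsilon/3,\tau/2)$ and
$$
I(c,\eta):=\int_0^\ell\frac{g(v)\,dv}{|v-c|+\eta}<3\varepsilon .
$$

**Lemma 4.** Let $F$ be a limiting free energy, let $\tau\le\tau_1$, and let $(c,\eta)$ be admissible at $\tau$. Then
$$
F(\tau)\ge\Phi(c,\tau)-C\eta\log(1/\eta).\tag{18}
$$
If the right side exceeds $\Phi(c_0,\tau)$ for some $c_0\in(c,\ell)$, then also
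$$
F(\tau)\le\max_{0\le u\le c_0}\Phi(u,\tau).\tag{19}
$$

*Proof.* Take $w=\lfloor N\omega(c)\rfloor$. Since $\omega$ is strictly increasing, both $u_w/N$ and $u_{w+1}/N$ tend to $c$. For each of the four families of coordinates in (12), the sum in (3) converges to the part of $I(c,\eta)$ on one side of $c$. For large $N$, every coordinate exceeds $(\min(A,B)-2\varepsilon)N$. So (11) implies (3) for both $\lambda$ and $\mu$. Lemmas 2 and 3 now bound $\liminf N^{-2}\log Z_w$ below by the right side of (18), which proves (18).

Put $w'=\lfloor N\omega(c_0)\rfloor$. Under the additional hypothesis, the upper bound of Lemma 2 gives $Z_{w'}<Z_w$ for large $N$. By Lemma 1(a) and (b), the maximum over all sectors is attained in $[0,w']$. Pass to a further subsequence on which the maximizing index, divided by $N$, converges. Lemma 1(c), Lemma 2 and (13) give (19). ∎

### 3.3. A transition of prescribed order

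We prove Theorem 2. Monotonicity gives $\frac12g(u)\log(1/u)\le\int_u^{\sqrt u}g(v)\,dv/v\to0$, so (10) holds.

For small $c$ take $\eta=G(c)^2$. Splitting the integral at $2c$ gives
$$
I(c,\eta)\le2\int_0^\ell\frac{g(v)}v\,dv+2g(2c)\log\Big(1+\frac c\eta\Big).
$$
Since $G(c)\ge c^2g(c/2)/8$, the last term tends to $0$ by (5) and (10). Thus $(c,\eta)$ is admissible for small $c$, and (18) becomes
$$
F(\tau)\ge\Phi(c,\tau)-o(G(c))\qquad(c\downarrow0),\tag{20}
$$
locally uniformly in $\tau\in(0,\tau_1]$.

By (17), we can fix $c_0\in(0,\ell)$ such that $\Psi(c,\tau_c)\le-\kappa c/2$ on $[0,c_0]$. By (14) and (15), $\Phi(c_0,\tau)<\Phi(0,\tau)$ for all $\tau\le\tau_c$, and also for $\tau$ slightly above $\tau_c$. Taking $c$ small in Lemma 4, we obtain (19) for all these $\tau$.

For $\tau\le\tau_c$, the maximum in (19) is at $u=0$. Letting $c\downarrow0$ in (20) gives $F(\tau)=\Phi(0,\tau)$, which has the form $\tau^2/4+\alpha\log\tau+\alpha'$.

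Now let $\delta=\log(\tau/\tau_c)\downarrow0$ and put $\bar c=2\beta\delta/\kappa$. By (15), the set of $u\in[0,c_0]$ with $\Psi(u,\tau)\ge0$ lies in $[0,C_1\delta]$, where $C_1=2(2\beta+4c_0)/\kappa$. Fix $\xi\in(0,\frac12)$. For small $\delta$, (15) and (17) give
$$
\kappa\big((1-\xi)\bar c-u\big)\le\Psi(u,\tau)\le\kappa\big((1+\xi)\bar c-u\big),\qquad0\le u\le C_1\delta .
$$
Insert the upper bound in (19), and the lower bound in (20) with $c=(1-\xi)\bar c$. The error in (20) is absorbed by the convexity inequality $G(sc)\le sG(c)$ for $0\le s\le1$. We obtain
$$
\kappa\,G\big((1-2\xi)\bar c\big)\le F(\tau)-\Phi(0,\tau)\le\kappa\,G\big((1+\xi)\bar c\big).
$$
As $\xi$ is arbitrary, Theorem 2 follows with $\gamma=2\beta/(\kappa\tau_c)$. ∎

### 3.4. A Cantor set of transitions

We prove Theorem 3. Let $\mathcal C\subset[0,1]$ be a Cantor set that has positive measure in every neighbourhood of $0$. Take $g(u)=\operatorname{dist}(u,\mathcal C)$. Since $g(u)\le u$, Section 3.2 applies.

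The function $\Psi(\cdot,\tau_c)$ is $C^1$ on $[0,\ell/2]$. Its only singular part is the convolution of $2\operatorname{sgn}(u)\log|u|$ with $g1_{[0,\ell]}$. Write $g1_{[0,\ell]}$ as a compactly supported Lipschitz function plus a bounded function supported in $[3\ell/4,\ell]$. Each of the two convolutions is $C^1$ on $[0,\ell/2]$.

Define
$$
\tau(c)=\tau_c\exp\Big(-\frac{\Psi(c,\tau_c)}{2\beta+4c}\Big),\qquad\text{so that}\qquad\Psi(c,\tau)=(2\beta+4c)\log\frac\tau{\tau(c)} .
$$
By (17), we can choose $c_0\in(0,\ell/2)\setminus\mathcal C$ such that $\tau'>0$ on $[0,c_0]$ and $\tau(c_0)<\tau_1$. By (14), at time $\tau(c)$ the unique maximum of $\Phi$ on $[0,c_0]$ is at $c$.

Fix $c\in\mathcal C\cap(0,c_0)$. Then $g(v)\le|v-c|$, so $I(c,\eta)\le\ell$ and every small $\eta$ is admissible. For $\tau=\tau(c')$ with $c'$ near $c$, Lemma 4 gives
$$
\Phi(c,\tau)\le F(\tau)\le\Phi(c',\tau).
$$
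Between $c$ and $c'$, both $g$ and $\Psi(\cdot,\tau)$ are $O(|c-c'|)$. Hence
$$
F(\tau)=\Phi(c,\tau)+O(|\tau-\tau(c)|^3).
$$

Put $\widetilde F(s)=F(e^s)-e^{2s}/4$. At $s=\log\tau(c)$ this function agrees with an affine function up to a cubic error. By (14) and (15), the slope is a constant plus $\int_0^c(2\beta+4u)g(u)\,du$, which is strictly increasing in $c$.

Suppose $F$ were analytic near $\tau(c)$. Since $\mathcal C$ has no isolated points, the zeros of $\widetilde F''$ would accumulate at $\log\tau(c)$. Then $\widetilde F$ would be affine nearby, contradicting the strict increase of the slopes.

The set of nonanalytic points is closed, so it contains $\tau(\mathcal C\cap[0,c_0])$. This is a Cantor set of positive measure containing $\tau_c$. ∎

## 4. Interpretation of the phase structure

We describe the new transitions in terms of magnon motion, and then compare them with the second-order wall of [5].

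### 4.1. Competition between the two ends of the block

The final state has a dilute cloud of holes inside the block and a matching cloud of magnons in the vacuum. Each magnon–hole pair can be supplied by either end of the block. The quantity $\Psi(c,\tau)$ measures the gain from reassigning the pair at depth $c$ in the clouds from the left end to the right end.

The route from the right end is longer, so it becomes more favourable as time grows. For $\tau\le\tau_c$, the free energy is that of the left end supplying all the pairs. After $\tau_c$, the dividing point enters the clouds at speed $\gamma$, and the winding per site is the mass $\omega(c)$ that it has passed.

The singular part of the free energy is thus the final density integrated twice. A density vanishing like $u^{p-2}$ gives order $p$. These transitions raise the free energy above its analytic continuation, whereas the Tracy–Widom factor in [5] lowers it.

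### 4.2. The second-order wall of the return amplitude

The second-order wall in [5] is $t=n$ with $n<N<2n$. It does not supply the missing case $p=2$.

Flipping all spins preserves the return amplitude and replaces $n$ by $n'=N-n$. On this wall $t>n'$ and $N>2\sqrt{n't}$, so the flipped chain is in the interior of region IV of [5]. There the theorem of Baik and Liu [6] shows that the walkers on $\mathbb Z$ have width less than $N$ with probability tending to one. This probability is the ratio of $Z_0$ to the amplitude of the infinite chain.

For a return amplitude $Z_w=Z_{-w}$, so $Z_0$ is the largest sector by Lemma 1(a). By Lemma 1(c), the free energy near the wall is therefore the Gross–Witten free energy [2, 3] for $n'$ magnons with $t>n'$. That function is analytic, so there is no transition on this line. The same duality is used in the saddle-point solution of the capped Gross–Witten model by Jain et al. [18].

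## 5. Discussion and open problems

For spin configurations as boundary states, every transition order above two occurs on the XX0 ring, and no order below two does. We have not decided whether order exactly two occurs. We expect that it does not, and that every limiting free energy is $C^2$.

Lemma 3 is useful only while the clouds are dilute near the dividing point. The natural next case is a density with a jump at its edge, for which our two bounds no longer match. It would also be interesting to know whether an inequality like (4) holds for the XXZ chain, where the determinant identity (6) is not available.

## Appendix A. Correlation inequality and winding sectors

A height function of a configuration is a function $h:\mathbb Z\to\mathbb Z$ such that $h(j-1)-h(j)$ is $1$ if site $j$ is occupied and $0$ otherwise. A jump $j\to j+1$ raises $h(j)$ by one, and on the ring it does so on all of $j+N\mathbb Z$.

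Let $K(f,h)$ be the weight of the trajectories from the height function $f$ to $h$. Let $K(f,h;E)$ be the weight of those lying in an event $E$.

**Lemma A.** Consider the ring or the single domain wall. Let $E$ and $E'$ each be defined by finitely many conditions of the form "the height at $j$ is at most $k$ throughout a given time interval". Then
$$
K(f,h;E)\,K(f',h';E')\le K(f\wedge f',h\wedge h';E\cap E')\,K(f\vee f',h\vee h').\tag{21}
$$

*Proof.* We use the Ahlswede–Daykin theorem [19]. If a nonnegative weight on a finite distributive lattice satisfies $\rho(a)\rho(b)\le\rho(a\wedge b)\rho(a\vee b)$, then $\rho(\mathcal A)\rho(\mathcal B)\le\rho(\mathcal A\wedge\mathcal B)\rho(\mathcal A\vee\mathcal B)$ for all subsets $\mathcal A,\mathcal B$.

Replace $e^{-tH}$ by $\big(\prod_j(1+\zeta O_j)\big)^M$, where $O_j$ makes a jump in either direction across bond $j$ and $\zeta=\theta/M\le1$. A trajectory is now a sequence of height functions, in which each step may change the height only at one prescribed bond. Such sequences are closed under pointwise minimum and maximum.

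The weight is $\zeta$ raised to the sum of the absolute height changes. It satisfies the lattice condition because
$$
|a\wedge a'-b\wedge b'|+|a\vee a'-b\vee b'|\le|a-b|+|a'-b'|.
$$
This proves the discrete form of (21). As $M\to\infty$, the sums over jump times converge to the corresponding integrals. For the domain wall, use a finite open chain first and then let its length tend to infinity. ∎

**Proof of Lemma 1.** With suitable additive constants, $Z_w=K(f,h+w)$. Also $K(f+1,h+1)=K(f,h)$.

(a) Every sector can be reached, so $Z_w>0$. Apply (21) to the pairs $(f,h+w+1)$ and $(f+1,h+w)$.

(b) Let $h$ now be the final height in the sector $w_0$, so that $h\le f$. For $k>0$, (21) gives
$$
K(f+k,h)\,K(f,f)\le K(f,h)\,K(f+k,f).
$$
The sequence $k\mapsto K(f+k,f)$ is log-concave by (a) and even by time reversal. Its maximum is therefore at $k=0$. Hence $Z_{w_0-k}=K(f+k,h)\le Z_{w_0}$.

(c) A configuration allows at most $2n$ jumps, so $Z\le e^{nt}$.

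For the lower bound, cut the ring at a bond where $h-f$ is minimal and renumber the sites. On this open chain, $y$ is reached from $x$ by at most $n(N-n)\le N^2/4$ right jumps. Divide $[0,t]$ into $N$ slots of length $\tau$. Let the $i$-th magnon from the left make its jump $j\to j+1$ during slot $j-2i+n+1$. These trajectories respect the exclusion rule, and their weight is at least $\min(1,\tau/2)^{N^2/4}$.

Finally, a trajectory with $|w|>C_2N$ has at least $(C_2-1)N^2$ jumps. Such trajectories have total weight at most $e^{-(C_2-1)N^2}Z(x,y;et)$. By the two bounds just proved, this is less than $Z/2$ when $C_2=C_2(\tau)$ is large. Only $O(N)$ sectors remain. ∎

## Appendix B. Domain wall estimates

**Proof of Lemma 2.** Take one trajectory counted by $W_t^\square(\lambda)$ and one counted by $W_t^\square(\mu)$. Run the first at the right end of the block, and the mirror image of the second at the left end. They move disjoint sets of magnons. At all times the largest and smallest displacements differ by at most $\lambda_1+\mu_1\le N-n$. Together they form a trajectory on the ring in the sector $w$, and their weights multiply. This is the lower bound.

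For the upper bound, use (8) and $RL=LR$. They allow us to compute $Z_w$ from sequences of $k$ left jumps followed by $l$ right jumps, each with weight $\theta^{k+l}/(k!\,l!)$.

After the left jumps, the absolute displacements form a partition $\pi\supset\mu$. The order of these jumps is a standard tableau of shape $\pi$. Each right jump then either removes a box of $\pi/\mu$ or adds a box of $\lambda$. So the right jumps are a shuffle of a reversed standard tableau of shape $\pi/\mu$ and a standard tableau of shape $\lambda$. Allowing all $\pi$, all tableaux and all shuffles gives
$$
Z_w\le\frac{\theta^{|\lambda|}}{\mathcal H(\lambda)}\,\langle\mu|e^{\theta D}e^{\theta U}|\varnothing\rangle .
$$
Since $e^{\theta D}e^{\theta U}=e^{\theta^2}e^{\theta U}e^{\theta D}$, the right side is $W_t(\lambda)W_t(\mu)$. ∎

**Proof of Lemma 3.** Let $\lambda^-=(a_i-3d\mid b_i-3d)_{i\le m}$, and let $\lambda^+$ be $\lambda^-$ with $d$ boxes added to its first row. Put $t'=t-d$. The *bridge* to a partition is the normalized weight on trajectories of duration $t'$ from $\varnothing$ to that partition.

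*Step 1: the mean length of the first row.* Let $\Gamma=(U+D)/2$, and let $Y$ be multiplication by the length of the first row. Under the bridge to $\lambda^+$, the mean of this length at time $s$ is
$$
\psi(s)=\frac{\langle\lambda^+|e^{(t'-s)\Gamma}\,Y\,e^{s\Gamma}|\varnothing\rangle}{W_{t'}(\lambda^+)} .
$$
Let $U_1$ and $D_1$ add and remove a box in the first row. Differentiating in $s$ replaces $Y$ by $[Y,\Gamma]=(U_1-D_1)/2$. Differentiating again replaces it by
$$
\tfrac12\big([U_1,\Gamma]+[U_1,\Gamma]^{\mathsf T}\big).
$$
Lengthening the first row never blocks a move in any row, so $U_1\Gamma\le\Gamma U_1$ entrywise. Hence $\psi''\le0$.

At the final time,
$$
\psi'(t')=\frac{W_{t'}(D_1\lambda^+)-W_{t'}(U_1\lambda^+)}{2W_{t'}(\lambda^+)} .
$$
For any nonempty partition $\pi$ with arms $p_1>p_2>\cdots$, formula (2) gives
$$
\frac{\mathcal H(U_1\pi)}{\mathcal H(\pi)}\ge(p_1+1)\exp\Big(-\sum_{i\ge2}\frac1{p_1-p_i}\Big).
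$$
By (3), this is at least $t'/2$ for both $\pi=\lambda^+$ and $\pi=D_1\lambda^+$. By (1),
$$
W_{t'}(D_1\lambda^+)\ge W_{t'}(\lambda^+)\ge W_{t'}(U_1\lambda^+).
$$
Thus $\psi'(t')\ge0$. Concavity now gives $\psi(s)\le\psi(t')=\lambda_1-2d$ for all $s$.

*Step 2: confinement.* By Markov's inequality, at any fixed time the first row has length at most $\lambda_1-d$ with probability at least $d/N$.

The mean number of jumps is
$$
t'\partial_{t'}\log W_{t'}(\lambda^+)=|\lambda^+|+t'^2/4\le2N^2.
$$
Given their number, the jump times are ordered uniform samples. Divide $[0,t']$ into $M=\lceil4N^3/d^2\rceil$ equal intervals. A given interval contains more than $d$ jumps with probability at most $d/(2N)$. Hence, with probability at least $d/(2N)$, the first row has length at most $\lambda_1$ throughout that interval.

This event is an upper bound on the height at one bond. Since $\lambda^-\subset\lambda^+$, inequality (21) shows that it is at least as likely under the bridge to $\lambda^-$. By transposition, the same estimate holds for the first column under that bridge.

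By (21) again, these $2M$ events and their intersections are positively correlated. The bridge to $\lambda^-$ therefore stays in the rectangle of $\lambda$ with probability at least $(d/2N)^{2M}$. For fixed $\eta$ this is $e^{-O(N)}$.

*Step 3: completing the diagram.* In the remaining time $d$, we add $3d$ boxes to each of the first $m$ rows and columns. Divide this time into $N$ equal slots, noting that $m+3d\le\lambda_1\le N$. Add the $k$-th new box of row $i$, and that of column $i$, during slot $i+k-1$. The shape remains a partition contained in $\lambda$, and the weight is $(d/2N)^{6dm}$. Thus
$$
W_t^\square(\lambda)\ge e^{-O(N)}\,(d/2N)^{6dN}\,W_{t'}(\lambda^-).
$$

By (1), $W_{t'}(\lambda^-)\ge e^{-C\eta N^2}W_t(\lambda^-)$. By (3), every Frobenius coordinate of $\lambda^-$ is at least $\theta$. So (2) gives $\mathcal H(\lambda)/\mathcal H(\lambda^-)\ge\theta^{6dm}$, that is, $W_t(\lambda^-)\ge W_t(\lambda)$. Combining these inequalities proves the lemma. ∎

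## References

[1] N. M. Bogoliubov, XX0 Heisenberg chain and random walks, J. Math. Sci. 138 (2006), 5636–5643.

[2] D. J. Gross and E. Witten, Phys. Rev. D 21 (1980), 446; S. R. Wadia, Phys. Lett. B 93 (1980), 403.

[3] K. Johansson, The longest increasing subsequence in a random permutation and a unitary random matrix model, Math. Res. Lett. 5 (1998), 63–82.

[4] D. Pérez-García and M. Tierz, Mapping between the Heisenberg XX spin chain and low-energy QCD, Phys. Rev. X 4 (2014), 021050.

[5] M. Saeedian and A. Zahabi, Phase structure of XX0 spin chain and nonintersecting Brownian motion, arXiv:1612.03463.

[6] J. Baik and Z. Liu, Discrete Toeplitz/Hankel determinants and the width of non-intersecting processes, arXiv:1212.4467.

[7] J. S. Pallister, D. M. Gangardt and A. G. Abanov, Limit shape phase transitions: a merger of arctic circles, arXiv:2203.05269.

[8] M. R. Douglas and V. A. Kazakov, Large N phase transition in continuum QCD₂, Phys. Lett. B 319 (1993), 219–230.

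[9] D. J. Gross and A. Matytsin, Some properties of large N two dimensional Yang–Mills theory, arXiv:hep-th/9410054.

[10] V. Periwal and D. Shevitz, Unitary-matrix models as exactly solvable string theories, Phys. Rev. Lett. 64 (1990), 1326.

[11] A. Maroncelli and J.-M. Stéphan, Higher order tacnodes in a free fermionic model, arXiv:2503.15344.

[12] Y. Bezzaz, D. M. Gangardt, P. L. Krapivsky, J.-M. Luck, K. Mallick and S. Prolhac, Logarithmic singularity in a dynamical quantum phase transition for free fermions, arXiv:2609.18208.

[13] R. Buckingham and K. Liechty, Nonintersecting Brownian bridges on the unit circle with drift, arXiv:1707.07211.

[14] R. P. Stanley, Differential posets, J. Amer. Math. Soc. 1 (1988), 919–961.

[15] N. Allegra, J. Dubail, J.-M. Stéphan and J. Viti, Inhomogeneous field theory inside the arctic circle, J. Stat. Mech. (2016), 053108.

[16] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.

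[17] J. Keilson and H. Gerber, Some results for discrete unimodality, J. Amer. Statist. Assoc. 66 (1971), 386–389.

[18] S. Jain, S. Minwalla, T. Sharma, T. Takimi, S. R. Wadia and S. Yokoyama, Phases of large N vector Chern–Simons theories on S²×S¹, JHEP 09 (2013), 009.

[19] R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, Z. Wahrsch. Verw. Gebiete 43 (1978), 183–185.
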